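# The smallest admissible step for Gaussian random perturbation with nonsmooth convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian random perturbation estimates the sandwich covariance of an *M*-estimator from $N$ observations and $K$ loss increments with step size $\sigma$. For smooth losses, $\sigma$ may tend to zero arbitrarily fast. We determine how small it can be for convex losses that need not be differentiable. The dimension is fixed, the risk is twice continuously differentiable, both sandwich factors are positive definite, $K\to\infty$, and $\sigma^2\log K\to0$. The method is consistent for all losses whose local Lipschitz constant has a finite $q$-th moment, $2\le q<\infty$, if and only if $\liminf N^{(2q-3)/(2q-2)}\sigma>0$. For bounded Lipschitz constants, the exact condition is $N\sigma\to\infty$, with no logarithmic factor. Below these thresholds, no estimator that uses only loss increments within distance $\sigma$ is consistent over the class. For quantile regression with an intercept, continuous covariates and a bounded continuous error density, we also find the random limit of the method at $\sigma=c/N$.

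*Keywords:* Covariance matrix estimation; Gaussian random perturbation; Local limit theorem; Lower bound; Quantile regression

## 1. Introduction

Many *M*-estimators minimize a convex loss that is not differentiable. Sample quantiles, regression quantiles and linear support vector machines are examples. Such estimators are typically asymptotically normal with a sandwich covariance $\Sigma=\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}$ (Haberman, 1989; Niemiro, 1992). However, $\Sigma_2$ is the Hessian of the population risk, and differentiating the sample loss does not estimate it.

Zhou et al. (2022) proposed Gaussian random perturbation (GRP), which estimates both factors by evaluating the loss at random points near the *M*-estimator. For losses with three derivatives, they prove consistency with no lower limit on the step size $\sigma$, and they report that $\sigma=N^{-1}$ works well. They leave open the case of discontinuous first derivatives, such as quantile regression. We determine how much of this freedom in choosing $\sigma$ survives in that case.

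Earlier work provides sufficient conditions. The standard one for numerical Hessians is $\sqrt N\sigma\to\infty$ (Newey and McFadden, 1994, Section 7). Induced smoothing uses Gaussian perturbations of order $N^{-1/2}$ (Brown and Wang, 2005). Under entropy and envelope assumptions, Hong et al. (2015) obtain weaker conditions, such as $N\sigma/\log N\to\infty$ for differencing a discontinuous score. Kato (2012) studies the related kernel estimator for quantile regression, and Jiang et al. (2025) study nonsmooth covariance estimation from stochastic approximation iterates. For a one-sample quantile, exact results on order statistics show that any diverging number $o(N)$ of neighboring observations suffices (Siddiqui, 1960; Bloch and Gastwirth, 1968). We know of no sharp threshold for general convex losses.

The difficulty is that the curvature is measured at a point selected by the same data. The usual remedy is an approximation that is uniform over a neighborhood of the true parameter. This cannot reach the threshold. Even for the median, a neighborhood of radius $N^{-1/2}$ contains gaps of order $(\log N)/N$ on which the sample loss is linear. We instead fix a point and condition on the score being small there. A local limit theorem shows that this conditioning preserves the law of large numbers for the curvature. Integrating over the point then accounts for all of the probability.

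This leads to three results. First, when $N\sigma\to\infty$, a Lindeberg condition is necessary and sufficient for the sample loss to have the population curvature at scale $\sigma$ around its own minimizer. Second, we find the smallest admissible step for every moment class, with a lower bound that covers all estimators based on local increments. Third, we obtain the limit of GRP for quantile regression at the critical step. It shows that $\sigma=N^{-1}$ is inconsistent there, although any diverging multiple of it that tends to zero is consistent.

Section 2 presents the main results, Section 3 gives two examples, and Section 4 concludes. All proofs are in the Appendices.

## 2. Methodology

### 2.1. Curvature at the M-estimator

Let $X,X_1,\dots,X_N$ be independent and identically distributed, and let $\theta\in\mathbb R^p$ with $p$ fixed. Let $\hat\theta$ be a measurable minimizer of $\mathcal L(\theta)=N^{-1}\sum_i\ell(X_i,\theta)$, whenever one exists. Write

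$$\Delta_i(v)=\ell(X_i,\hat\theta+v)-\ell(X_i,\hat\theta),\qquad h_N(u)=\frac1{N\sigma^2}\sum_{i=1}^N\Delta_i(\sigma u).$$

Let $z,z_1,\dots,z_K$ be independent $N(0,I_p)$ vectors, independent of the data, and put $\kappa(z)=zz^\top-|z|^2I_p/(p+2)$. The bias-corrected estimators of Zhou et al. (2022) are

$$\hat\Sigma_1=\frac1{2NK\sigma^2}\sum_{k=1}^K\sum_{i=1}^N\Delta_i(\sigma z_k)^2\kappa(z_k),\qquad \hat\Sigma_2=\frac1K\sum_{k=1}^Kh_N(z_k)\kappa(z_k),$$

and $\hat\Sigma=\hat\Sigma_2^{-1}\hat\Sigma_1\hat\Sigma_2^{-1}$, set to zero if $\hat\Sigma_2$ is singular. They rest on the identity

$$E\{\tfrac12(z^\top Az)\kappa(z)\}=A\quad\text{for symmetric }A.\tag{2.1}$$

We use the following conditions. Throughout, $g(x,\theta)$ is a measurable subgradient of $\ell(x,\cdot)$.

**(C1)** Each $\ell(x,\cdot)$ is convex on $\mathbb R^p$. For some $r>0$, its Lipschitz constant $F(x)$ on the ball $|\theta-\theta_0|<r$ satisfies $EF(X)^2<\infty$.

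**(C2)** The risk $L(\theta)=E\{\ell(X,\theta)-\ell(X,\theta_0)\}$ is twice continuously differentiable on this ball, with $\dot L(\theta_0)=0$. Both $\Sigma_2=\ddot L(\theta_0)$ and $\Sigma_1=E\{g(X,\theta_0)g(X,\theta_0)^\top\}$ are positive definite.

**(C3)** The sequences $\sigma=\sigma_N>0$ and $K=K_N$ are deterministic, $K\to\infty$, and $\sigma^2\log K\to0$.

Under (C1)–(C2), $\sqrt N(\hat\theta-\theta_0)\to_dN(0,\Sigma)$ (Haberman, 1989; Niemiro, 1992). Condition (C3) keeps all perturbations inside the region where assumptions are made. The first factor needs no lower limit on the step.

**Proposition 1.** *Under (C1)–(C3), $\hat\Sigma_1\to_p\Sigma_1$.*

For the second factor, put $Q(u)=u^\top\Sigma_2u/2$ and $\theta_s=\theta_0+s/\sqrt N$. The contribution of one observation to the curvature at $\theta_s$ is

$$Y(s,u)=\frac{\ell(X,\theta_s+\sigma u)-\ell(X,\theta_s)-\sigma u^\top g(X,\theta_s)}{N\sigma^2}\ge0.$$

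Consider the averaged Lindeberg condition

$$\int_{|s|\le R}NE\big[Y(s,u)\,1\{Y(s,u)>\epsilon\}\big]\,ds\to0\quad\text{for all }u\in\mathbb R^p\text{ and }R,\epsilon>0.\tag{L}$$

Let $\omega_\rho(x)$ be the Lipschitz constant of $\ell(x,\theta)-\theta^\top g(x,\theta_0)$ on $|\theta-\theta_0|<\rho$. It measures the oscillation of the score.

**Theorem 1.** *Assume (C1)–(C2), $\sigma\to0$ and $N\sigma\to\infty$.*

*(i) $h_N\to Q$ locally uniformly in probability if and only if (L) holds.*

*(ii) Under (L) and (C3), $\hat\Sigma_2\to_p\Sigma_2$ and $\hat\Sigma\to_p\Sigma$.*

*(iii) Condition (L) holds if, for all $R,\epsilon>0$,*

$$\sqrt N\,E\big[\omega_{R/\sqrt N}(X)\,1\{\omega_{R/\sqrt N}(X)>\epsilon N\sigma\}\big]\to0.\tag{2.2}$$

The theorem needs no entropy condition, and the score may have a discrete distribution.

### 2.2. The smallest admissible step

A *problem* consists of a loss, a distribution and a choice of minimizer. For $2\le q<\infty$, let $\mathcal C_q$ be the class of problems in dimension $p$ that satisfy (C1)–(C2) and $EF^q<\infty$. Let $\mathcal C_\infty$ be the class with bounded $F$. Call an estimator *$\sigma$-local* if it is a possibly randomized function of the $N$ increment functions $\{\Delta_i(v):|v|\le\sigma\}$. It may use any number of evaluations.

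**Theorem 2.** *Assume (C3), and fix $p\ge1$ and $2\le q\le\infty$. The following are equivalent.*

*(a) $\hat\Sigma\to_p\Sigma$ for every problem in $\mathcal C_q$.*

*(b) Some sequence of $\sigma$-local estimators is consistent for $\Sigma$ for every problem in $\mathcal C_q$.*

*(c) The step satisfies*

$$\liminf_{N\to\infty}N^{(2q-3)/(2q-2)}\sigma>0\quad\text{if }q<\infty,\qquad\qquad N\sigma\to\infty\quad\text{if }q=\infty.$$

The thresholds for two, three and four moments are therefore $N^{-1/2}$, $N^{-3/4}$ and $N^{-5/6}$, in every fixed dimension. The counterexamples are weighted medians whose distribution does not change with $N$.

**Remark.** The exponent has a simple explanation. Suppose that the curvature within $N^{-1/2}$ of $\theta_0$ comes from kinks of size $M$. Such a kink has probability about $N^{-1/2}/M$, so it contributes $M^{q-1}N^{-1/2}$ to $EF^q$. This allows $M$ to approach $N^{1/(2q-2)}$. In the sample these kinks are about $M/N$ apart, and a smaller step sees only one of them.

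### 2.3. Quantile regression at the critical step

Let $X=(x,y)$, $y=x^\top\theta_0+e$ and $\ell(X,\theta)=\varrho_\tau(y-x^\top\theta)$, where $\varrho_\tau(t)=t(\tau-1\{t<0\})$ and $0<\tau<1$.

**(C4)** $E|x|^2<\infty$ and $P(e<0\mid x)=\tau$. The conditional density $f(e\mid x)$ is uniformly bounded and continuous in $e$. The matrix $\Sigma_2=E\{f(0\mid x)xx^\top\}$ is positive definite.

**(C5)** The first coordinate of $x$ is 1. If $p\ge2$, the other coordinates have a joint density. If $p=1$, $N$ runs through integers with $N\tau\notin\mathbb Z$.

Put $\nu(dx)=f(0\mid x)P(dx)$. Let $(\xi_1,\dots,\xi_p)$ have the law

$$\frac{\det(x_1,\dots,x_p)^2}{p!\,\det\Sigma_2}\,\nu(dx_1)\cdots\nu(dx_p),\tag{2.3}$$

which has total mass one by the Cauchy–Binet formula. Independently, let $\Pi_c$ be a Poisson process on $\mathbb R^p\times\mathbb R$ with intensity $c\,\nu(dx)\,dt$. Define

$$\Psi(x,t)=\tfrac12E\{(|x^\top z|-|t|)_+\,\kappa(z)\}.$$

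**Theorem 3.** *Assume (C3)–(C4).*

*(i) If $N\sigma\to\infty$, then $\hat\Sigma\to_p\Sigma$.*

*(ii) If (C5) also holds and $N\sigma\to c\in[0,\infty)$, then*

$$N\sigma\,\hat\Sigma_2\to_d\Gamma_c=\frac1{\sqrt{2\pi}}\sum_{j=1}^p\Big(\frac{\xi_j\xi_j^\top}{|\xi_j|}+\frac{|\xi_j|}{p+2}I_p\Big)+\sum_{(x,t)\in\Pi_c}\Psi(x,t).\tag{2.4}$$

*The convergence is joint with that of $\sqrt N(\hat\theta-\theta_0)$, and the two limits are independent. The estimator $\hat\Sigma$ is inconsistent, and $\hat\Sigma\to_p0$ if $c=0$.*

The Poisson sum has mean $c\Sigma_2$. The first sum is therefore a positive definite bias. It comes from the $p$ observations that the fitted hyperplane interpolates.

The proof of (ii) builds on the finite-sample density method of Koenker and Bassett (1978). The limiting law of the interpolated covariates, (2.3), was studied by Knight (2008). The additions here are the joint limit with the nearby residuals and the resulting limit of GRP.

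## 3. Examples

### 3.1. The sample median

Take $N(\theta_0,\lambda^2)$ data, odd $N$, $\tau=1/2$ and $\sigma=N^{-1}$. Here $\kappa(z)=2z^2/3\ge0$, so (2.4) gives $\Gamma_1\ge4/(3\sqrt{2\pi})$. The true curvature is $\Sigma_2=1/(\lambda\sqrt{2\pi})$. In the limit, the reported standard error is thus at most $3/(4\lambda)$ times the correct one.

The limiting coverage of a nominal 95% interval is at most $2\Phi(1.47/\lambda)-1$, where $\Phi$ is the standard normal distribution function. This is below 86% for $\lambda=1$, below 54% for $\lambda=2$, and below 12% for $\lambda=10$.

### 3.2. A nonconvex loss

Without convexity, moment conditions do not permit steps below $N^{-1/2}$.

**Proposition 2.** *Assume (C3) and $\liminf\sqrt N\sigma=0$. There is a nonconvex loss on $\mathbb R$ that has bounded $F$, is differentiable at $\theta_0$, and satisfies (C2), such that $\sqrt N(\hat\theta-\theta_0)\to_dN(0,\Sigma)$ but $\hat\Sigma\to_p0$ along a subsequence.*

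## 4. Discussion

Gaussian random perturbation extends to nonsmooth convex losses without any change in its formulas, provided that the step is not too small. Under (C1)–(C3), $N^{-1/2}$ is the smallest order that is always valid. Additional moments reduce it exactly as in Theorem 2, and no other use of the local increments does better.

These results concern consistency in fixed dimension. They do not identify the step that minimizes coverage error, and they do not cover two-step estimators with a preliminary nuisance estimate. Both questions deserve further study.

## Appendix

Appendix A gives two lemmas and proves Proposition 1. Appendices B–D prove Theorems 1–3, and Appendix E proves Proposition 2.

We take $\theta_0=0$. Write $\phi_A$ for the $N(0,A)$ density and $v_p$ for the volume of the unit ball. Under (C1)–(C2), $Eg(X,\theta)=\dot L(\theta)$ for $|\theta|<r$. Opposite directional derivatives of $\ell(X,\cdot)$ at 0 have a nonnegative sum with mean zero. Hence $\ell(X,\cdot)$ is almost surely differentiable at 0, and its subgradients are continuous there. Since $\omega_\rho\le2F$ for $\rho\le r$, it follows that

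$$E\omega_\rho(X)^2\to0\quad\text{as }\rho\to0.\tag{A.1}$$

### Appendix A. Two useful lemmas

The first lemma is a triangular-array form of classical results (Stone, 1965; Esseen, 1966; Breiman, 1968, Chapter 10).

**Lemma 1.** *Let $\zeta_N\to_d\zeta$ in $\mathbb R^p$, with $|\zeta_N|^2$ uniformly integrable, $\sqrt NE\zeta_N\to\mu$, and $\mathrm{cov}(\zeta)=\Sigma_1$ positive definite. Let $S$ be a sum of $n$ independent copies of $\zeta_N$. Let $a\to\infty$ and $\delta=a/\sqrt N\to0$.*

*(i) If $n\ge N/3$, then $\sup_yP(|S-y|\le a)\le C\delta^p$ for large $N$, where $C$ depends only on the law of $\zeta$.*

*(ii) If $n=N-O(1)$, then $\delta^{-p}P(S/a\in\cdot)$ converges vaguely to $\phi_{\Sigma_1}(\mu)$ times Lebesgue measure.*

*(iii) Let $n=N-O(1)$. Suppose the first coordinate of $\zeta_N$ lies in $\mathbb Z-\tau$, and $|Ee^{iw^\top\zeta}|<1$ for all nonzero $w\in[-\pi,\pi]\times\mathbb R^{p-1}$. Write $S=(S_1,\tilde S)$. For bounded $y_N\in\mathbb Z-n\tau$, the measure $N^{p/2}P(S_1=y_N,\tilde S\in\cdot)$ converges vaguely to $\phi_{\Sigma_1}(\mu)$ times Lebesgue measure on $\mathbb R^{p-1}$.*

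*The hypotheses, with the same $\zeta$ and $\mu$, are preserved if $\zeta_N$ is conditioned on an event of probability $1-O(1/N)$.*

**Proof.** Let $\chi_N$ be the characteristic function of $\zeta_N$. By uniform integrability, $|\chi_N|^2$ and its first two derivatives converge locally uniformly. The gradient at 0 vanishes, and the limiting Hessian there is $-2\Sigma_1$. Thus, for large $N$,

$$|\chi_N(w)|\le e^{-b|w|^2}\quad(|w|\le\eta),\tag{A.2}$$

where $b,\eta>0$ depend only on $\zeta$. Esseen's inequality states that

$$\sup_yP(|S-y|\le a)\le C_pa^p\int_{|w|\le1/a}|\chi_N(w)|^n\,dw.$$

Together with (A.2), this proves (i).

Next let $\psi$ be continuous and integrable, with compactly supported Fourier transform $\hat\psi$. Fourier inversion gives

$$\delta^{-p}E\psi(S/a)=(2\pi)^{-p}\int\hat\psi(\delta w)\chi_N(w/\sqrt N)^n\,dw\to\phi_{\Sigma_1}(\mu)\int\psi.$$

Here the central limit theorem gives pointwise convergence of the integrand. Since $a\to\infty$, (A.2) applies on its whole support and gives domination. Take $\psi(y)=\psi_0(y)e^{iv^\top y}$, with $\psi_0$ a strictly positive function of this type. Lévy's continuity theorem, applied to the measures weighted by $\psi_0$, yields (ii).

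For (iii), use such test functions on $\mathbb R^{p-1}$ and invert over $[-\pi,\pi]\times\operatorname{supp}\hat\psi$. On the part of this compact set with $|w|\ge\eta$, $|\chi_N|$ is eventually bounded away from 1. That part is exponentially small, and the rest is handled as above.

Finally, if $P(D_N)=O(1/N)$, then

$$\sqrt N|E\zeta_N1_{D_N}|\le\{NP(D_N)\,E|\zeta_N|^21_{D_N}\}^{1/2}\to0.$$

This proves the last assertion. ∎

**Lemma 2.** *Assume (C3). Let $f_N$ be continuous functions determined by the data, with $\sup_{|u|\le r_0/\sigma}|f_N(u)|/(1+|u|)^3=O_p(1)$ for some $r_0>0$. Then*

$$K^{-1}\sum_kf_N(z_k)\kappa(z_k)-E_z\big[f_N(z)\kappa(z)1\{|z|\le R\}\big]$$

*tends to zero in probability as first $N\to\infty$ and then $R\to\infty$.*

**Proof.** By (C3) and a union bound, $\sigma\max_k|z_k|\to_p0$. The terms with $|z_k|>R$ therefore contribute at most

$$O_p(1)\,K^{-1}\sum_k(1+|z_k|)^3\|\kappa(z_k)\|1\{|z_k|>R\}.$$

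The average has expectation tending to zero as $R\to\infty$. For the other terms, apply Chebyshev's inequality conditionally on the data. ∎

**Proof of Proposition 1.** Choose $\rho=\rho_N\to0$ such that $|\hat\theta|+\sigma\max_k|z_k|<\rho$ with probability tending to one. On this event,

$$|\Delta_i(\sigma z_k)/\sigma-z_k^\top g(X_i,0)|\le|z_k|\,\omega_\rho(X_i).$$

By (A.1) and the Cauchy–Schwarz inequality,

$$(N\sigma^2)^{-1}\sum_i\Delta_i(\sigma z_k)^2=z_k^\top\Sigma_1z_k+o_p(1)|z_k|^2$$

uniformly in $k$. Now use (2.1) and the law of large numbers. ∎

### Appendix B. Proof of Theorem 1

Put $a=N\sigma$, $\delta=\sqrt N\sigma$, $\hat s=\sqrt N\hat\theta$ and $r_0=r/(8\sqrt p)$. Along with the sufficiency in (i), we prove that (L) implies

$$T_N:=\sup_{|u|\le r_0/\sigma}\frac{h_N(u)}{(1+|u|)^3}=O_p(1).\tag{B.1}$$

Part (ii) then follows from Lemma 2, (2.1) and Proposition 1. By passing to subsequences, we may assume that $\delta$ either is bounded away from zero or tends to zero.

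**Step I. Expansion at a fixed point.** Let $Y_i$ be $Y$ evaluated at $X_i$, and define

$$G(s)=\sum_ig(X_i,\theta_s),\qquad B(s,u)=\sum_iY_i(s,u),\qquad Z(s)=\sum_i\sup_{|u|\le2r_0/\sigma}\frac{Y_i(s,u)}{(1+|u|)^3}.$$

By (C2), $NEY(s,u)\to Q(u)$ uniformly for bounded $s$.

Also, $EZ(s)\le C$ for large $N$. To see this, choose the least $j\ge0$ with $2^j\ge\|u\|_1$. Then $1+|u|\ge2^j/(2\sqrt p)$ and $2^j\sigma\le r/2$. By convexity, $Y(s,u)$ is at most the sum of its values at the $2p$ vertices of the $\ell_1$-ball of radius $2^j$. Each of these values has mean at most $C4^j/N$. Hence $EZ(s)\le C\sum_j8^{-j}4^j$.

The point $u^*=(\hat s-s)/\delta$ minimizes $u^\top G(s)/a+B(s,u)$, and

$$h_N(u)=u^\top G(s)/a+B(s,u^*+u)-B(s,u^*).$$

Since $B\ge0$, whenever $|u^*|\le r_0/\sigma$ we have

$$T_N\le|G(s)|/a+(1+|u^*|)^3Z(s).\tag{B.2}$$

Suppose that, under some sequence of probability measures, $G(s)/a=O_p(1)$ and $B(s,u)\to_pQ(u)$ for all rational $u$. For random convex functions, convergence in probability on a dense set implies locally uniform convergence in probability; see Pollard (1991). Since $Q$ is strictly convex, we obtain

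$$u^*+\Sigma_2^{-1}G(s)/a\to_p0,\qquad h_N\to Q\text{ locally uniformly in probability}.\tag{B.3}$$

Finally, if $|\theta_s|+\sigma|u|<\rho$, convexity gives

$$Y(s,u)\le u^\top\{g(X,\theta_s+\sigma u)-g(X,\theta_s)\}/a\le2|u|\,\omega_\rho(X)/a.\tag{B.4}$$

**Step II. Large steps.** Suppose $\delta$ is bounded away from zero. By (B.4) and (A.1), $NEY(s,u)^2\to0$ uniformly for bounded $s$. Thus (L) holds and $B(0,u)\to_pQ(u)$. Also $G(0)/a=O_p(1)$. Equations (B.2)–(B.3) give all the conclusions. From now on, $\delta\to0$.

**Step III. Sufficiency of (L).** Define $A_s=\{|\Sigma_2^{-1}G(s)|<a\}$. By (A.1), Lemma 1 applies to $g(X,\theta_s)$ with $\mu=\Sigma_2s$. Since $\phi_\Sigma(s)=\det(\Sigma_2)\phi_{\Sigma_1}(\Sigma_2s)$,

$$\delta^{-p}P(A_s)\to v_p\phi_\Sigma(s).\tag{B.5}$$

Split the sample into two halves. If an event $D$ depends on only one half, condition on that half and apply Lemma 1(i) to the other. This gives

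$$P(D\cap A_s)\le C\delta^pP(D).\tag{B.6}$$

Lemma 1 also applies along convergent sequences $s_N$, so (B.6) is uniform for bounded $s$.

Assume (L). Along a further subsequence, its integrand tends to zero for almost every $s$, simultaneously for all rational $u$ and $\epsilon>0$. Fix such an $s$. On either half of the sample, the terms $Y_i(s,u)>\epsilon$ have total mean $o(1)$. The remaining terms have total variance at most $\epsilon\{Q(u)+o(1)\}$. Each half-sum therefore converges in probability to $Q(u)/2$.

By (B.5)–(B.6), these convergences also hold conditionally on $A_s$. Hence (B.3) holds conditionally on $A_s$. Likewise, Markov's inequality on each half gives

$$P(\{Z(s)>M\}\cap A_s)\le C\delta^p/M.$$

Fix $R,M>0$ and $\eta\in(0,1)$. The event

$$\mathcal G=\Big\{\sup_{|u|\le R}|h_N(u)-Q(u)|\le\eta,\quad T_N\le\|\Sigma_2\|+27M\Big\}$$

does not depend on $s$. By (B.2)–(B.3) and the preceding bounds, for almost every $s$,

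$$\liminf_N\frac{P\{\mathcal G,\ |\hat s-s|\le(1+\eta)\delta\}}{v_p\delta^p}\ge\{\phi_\Sigma(s)-C/M\}_+.$$

By Fubini's theorem, the fraction on the left integrates over $s$ to exactly $(1+\eta)^pP(\mathcal G)$. Fatou's lemma yields

$$\liminf_NP(\mathcal G)\ge(1+\eta)^{-p}\int\{\phi_\Sigma(s)-C/M\}_+\,ds.$$

Letting $M\to\infty$ and $\eta\to0$ proves $h_N\to Q$ and (B.1).

**Step IV. Necessity of (L).** Suppose that $h_N\to Q$, but (L) fails for some $u,R,\epsilon_0$. Its integrand is bounded. Along a subsequence, it therefore exceeds some $3\gamma>0$ on a subset of $\{|s|\le R\}$ whose measure is bounded away from zero. Put $D_s=\{|B(s,u)-Q(u)|\le\gamma\}$.

With $w=(s-\hat s)/\delta$, the vector $G(s)/a$ is a subgradient of $h_N$ at $w$, and

$$B(s,u)=h_N(w+u)-h_N(w)-u^\top G(s)/a.$$

By convexity, the subgradients of $h_N$ converge to $\Sigma_2w$ locally uniformly in probability. Thus, with probability tending to one, $A_s\cap D_s$ occurs for all $|s-\hat s|\le(1-\eta)\delta$. Integrate over $s$, use $\hat s\to_dN(0,\Sigma)$, and let $\eta\to0$. This gives

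$$\liminf_N\delta^{-p}\int_{|s|\le R}P(A_s\cap D_s)\,ds\ge v_p\int_{|s|\le R}\phi_\Sigma(s)\,ds.$$

By (B.5)–(B.6) and bounded convergence, the right side is also the limit when $D_s$ is omitted. Hence $\int_{|s|\le R}P(A_s\setminus D_s)\,ds=o(\delta^p)$. Along a further subsequence, we can therefore choose $s=s_N\to s_\infty$ such that

$$NE[Y(s,u)1\{Y(s,u)>\epsilon_0\}]\ge3\gamma,\qquad P(A_s\setminus D_s)=o(\delta^p).\tag{B.7}$$

Fix $\epsilon\le\epsilon_0$, and let $P'$ be the law of the sample given $\max_iY_i(s,u)\le\epsilon$. Since $P(Y>\epsilon)=O(1/N)$, the conditioning event has probability bounded away from zero. Under $P'$ the observations remain independent and identically distributed, and Lemma 1 still applies. In particular, $\delta^{-p}P'(A_s)\to v_p\phi_\Sigma(s_\infty)$.

Under $P'$, $B(s,u)$ has mean at most $Q(u)-3\gamma+o(1)$, and each half-sum has variance at most $\epsilon\{Q(u)+1\}$. On $D_s$, one half-sum must exceed its mean by $\gamma/2$. Chebyshev's inequality and (B.6) give

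$$P'(A_s\cap D_s)\le C\epsilon\gamma^{-2}\delta^p$$

for large $N$, with $C$ independent of $\epsilon$. For small $\epsilon$, $\delta^{-p}P'(A_s\setminus D_s)$ is then bounded away from zero. This contradicts (B.7).

**Step V. Proof of (iii).** Fix $R$ and $u\ne0$. Put $d=\sigma|u|$ and $\omega=\omega_{(R+1)/\sqrt N}(X)$. For large $N$, $d<N^{-1/2}$. Along a line parallel to $u$, parametrized by arc length, the function $m=u^\top g(X,\cdot)/|u|$ is nondecreasing. For a chord $[\alpha,\beta]$ of the ball of radius $R/\sqrt N$,

$$\int_\alpha^\beta\{m(t+d)-m(t)\}\,dt=\int_\beta^{\beta+d}m-\int_\alpha^{\alpha+d}m\le2d\omega.$$

Use the first inequality in (B.4), change variables to $s$, and integrate over the chords. We obtain

$$\int_{|s|\le R}NY(s,u)\,ds\le2|u|^2(2R)^{p-1}\sqrt N\,\omega.$$

By the second inequality in (B.4), $Y>\epsilon$ implies $\omega>\epsilon a/(2|u|)$. Thus (2.2) implies (L). ∎

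### Appendix C. Proof of Theorem 2

**Step I. Sufficiency.** Assume (c), and put $a=N\sigma\to\infty$. If $q<\infty$, the left side of (2.2) is at most

$$\sqrt N(\epsilon a)^{1-q}E[(2F)^q1\{2F>\epsilon a\}].$$

This tends to zero because $\sqrt N a^{1-q}$ is bounded. If $q=\infty$, the left side of (2.2) is eventually zero. Theorem 1 gives (a).

Theorem 1 also shows that $h_N(u)\to_pQ(u)$ for $|u|\le1$. As in Proposition 1, $(N\sigma^2)^{-1}\sum_i\Delta_i(\sigma u)^2\to_pu^\top\Sigma_1u$. Polarization then gives a consistent $\sigma$-local estimator, which proves (b).

**Step II. The examples.** Suppose (c) fails. We construct a symmetric variable $V$ with density $\gamma/w(v)$ on an interval, and put $W=w(V)$.

If $q=\infty$, take $w=1$ on $[-1,1]$, and choose a subsequence along which $N\sigma\le C_0$.

If $q<\infty$, put $\alpha=1/(2q-2)$. Choose a subsequence with $N_j\sigma_{N_j}\le8^{-j}N_j^\alpha$, and set

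$$M_j=4^{-j}N_j^\alpha,\qquad b_j=2^jN_j^{-1/2}.$$

Let $N_j$ grow fast enough that $M_j\ge1$ and $b_{j+1}\le2^{-j}N_j^{-1/2}$. Define $w(v)=M_j$ for $b_{j+1}<|v|\le b_j$, and choose $\gamma$ to normalize the density on $[-b_1,b_1]$. Then

$$EW^q\le2\gamma\sum_jM_j^{q-1}b_j=2\gamma\sum_j2^j4^{-j(q-1)}<\infty.$$

In both cases, take $p$ independent copies $(V^{(m)},W^{(m)})$. For $\lambda\ge1$, use the loss

$$\ell_\lambda(X,\theta)=\sum_{m=1}^pW^{(m)}|\theta_m-\lambda V^{(m)}|.$$

Near zero, $\dot L(\theta)=2\gamma\theta/\lambda$. The problem thus belongs to $\mathcal C_q$, with

$$\Sigma_1=(EW^2)I_p,\qquad \Sigma_2=(2\gamma/\lambda)I_p,\qquad \Sigma=\frac{\lambda^2EW^2}{4\gamma^2}I_p.$$

In each coordinate, choose the smallest minimizer. It equals $\lambda V_J$, where the index $J$ does not depend on $\lambda$.

**Step III. Failure of (b).** Consider one coordinate along the subsequence. We claim that, with probability bounded away from zero, no other $V_i$ lies within $\sigma$ of $V_J$.

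For $q=\infty$, $V_J$ is a fixed order statistic of a uniform sample. Its two adjacent spacings both exceed $\sigma$ with probability $(1-\sigma)^N\ge e^{-C_0}-o(1)$.

For $q<\infty$, asymptotic normality shows that $b_{j+1}<|V_J|\le b_j$ with probability tending to one. Condition on which of the intervals $\pm(b_{l+1},b_l]$ contains each observation. This determines the ordered weights, and hence the rank of $V_J$. Within each interval $I$, the $n_I$ observations are independent and uniform. Any specified spacing in $I$, including an end spacing, is at most $\sigma$ with probability at most $n_I\sigma/|I|$. For $I=\pm(b_{j+1},b_j]$, we have $En_I=N\gamma|I|/M_j$. The claim therefore fails with probability at most

$$o(1)+4\gamma N\sigma/M_j\le o(1)+4\gamma2^{-j}.$$

By independence, the claim holds in all $p$ coordinates together with probability bounded away from zero. On that event, each coordinate's increments for $|v|\le\sigma$ are

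$$W_J|v|\qquad\text{and}\qquad W_i\operatorname{sign}(V_J-V_i)\,v\quad(i\ne J).$$

These are the same for $\lambda=1$ and $\lambda=2$. With the same internal randomization, a $\sigma$-local estimator returns the same value in both problems. It cannot converge in probability to both covariances, so (b) fails.

**Step IV. Failure of (a).** The function $h_N$ is a sum of nonnegative convex functions of the separate coordinates, each vanishing at zero. For the first coordinate, the values at $1$ and $-1$ sum to at least $2W_J/(N\sigma)$. Hence $h_N\ge W_J/(N\sigma)$ on one of the half-spaces $\{u_1\ge1\}$ and $\{u_1\le-1\}$. Since $\operatorname{tr}\kappa(z)=2|z|^2/(p+2)$,

$$\operatorname{tr}\hat\Sigma_2\ge\Big\{\frac{2\Phi(-1)}{p+2}+o_p(1)\Big\}\frac{W_J}{N\sigma}.$$

If $\hat\Sigma$ were consistent, Proposition 1 would force $\|\hat\Sigma_2\|\to_p2\gamma/\lambda$. For $q<\infty$, this is impossible because $W_J/(N\sigma)\ge2^j$ with probability tending to one. For $q=\infty$, it is impossible for a large fixed $\lambda$, because $W_J/(N\sigma)\ge1/C_0$. ∎

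### Appendix D. Proof of Theorem 3

Condition (C4) implies (C1)–(C2), with $g(X,\theta)=x(1\{e<x^\top\theta\}-\tau)$. Moreover, $\omega_\rho\le|x|1\{|e|\le\rho|x|\}$. The left side of (2.2) is therefore at most $CR\,E[|x|^21\{|x|>\epsilon N\sigma\}]$, and Theorem 1 gives (i). We prove (ii) in three steps.

**Step I. The observations near the fitted hyperplane.** Take $p$ observations with linearly independent covariates $x_1,\dots,x_p$, and let $\theta_s=s/\sqrt N$ interpolate them. Suppose that the sum of the other scores at $\theta_s$ lies in

$$\mathcal P=\Big\{\sum_j\beta_jx_j:\tau-1<\beta_j<\tau\Big\}.$$

Then zero is interior to the subdifferential of $\mathcal L$ at $\theta_s$, so $\theta_s$ is the unique minimizer. Almost surely no other residual vanishes there. These events are therefore disjoint, up to null sets, for different sets of $p$ observations.

Fix $R>0$. Call another observation *near* if its scaled residual $t=N(e-x^\top\theta_s)$ satisfies $|t|\le R|x|$. For fixed $s$, the probability $\pi_N$ of being near satisfies

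$$N\pi_N\to\Lambda=2R\int|x|\,d\nu.$$

On the union of the events above, record $s$, the interpolated covariates, and the near points $(x_i',t_i)_{i\le m}$, listing each group in index order. With respect to $ds\prod_jP(dx_j)\prod_iP(dx_i')\,dt_i$, this record has the subprobability density

$$\begin{aligned}&\binom Np\binom{N-p}mN^{-p/2-m}\,|\det(x_1,\dots,x_p)|\prod_jf(x_j^\top\theta_s\mid x_j)\\&\qquad\times\prod_if(x_i'^\top\theta_s+t_i/N\mid x_i')\;(1-\pi_N)^{N-p-m}\,P(S\in\mathcal P-y_0).\end{aligned}\tag{D.1}$$

Here $y_0=\sum_ix_i'(1\{t_i<0\}-\tau)$, and $S$ is the sum of $N-p-m$ independent scores conditioned on not being near. The factor $N^{-p/2}|\det(x_1,\dots,x_p)|$ is the Jacobian of the change from the $p$ interpolated errors to $s$.

Lemma 1(iii) applies with $\mu=\Sigma_2s$. Indeed, the characteristic function of $g(X,0)$ is $\tau\chi((1-\tau)w)+(1-\tau)\chi(-\tau w)$, where $\chi$ is that of $x$. Its modulus is less than one if $(w_2,\dots,w_p)\ne0$, by (C5). Otherwise its modulus is $|\tau e^{iw_1}+1-\tau|$, which is less than one for $0<|w_1|\le\pi$.

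We claim that

$$N^{p/2}P(S\in\mathcal P-y_0)\to\phi_{\Sigma_1}(\Sigma_2s)\,|\det(x_1,\dots,x_p)|.\tag{D.2}$$

For $p=1$, the interval contains exactly one point of the relevant lattice, because $N\tau\notin\mathbb Z$. For $p\ge2$, vague convergence to Lebesgue measure is uniform over convex subsets of a bounded set. It thus suffices to add the volumes of the sections of $\mathcal P-y_0$ at unit-spaced heights. Each $x_j$ has first coordinate 1. As a function of height, the section volume is therefore $|\det(x_1,\dots,x_p)|$ times a translate of the density of a sum of $p$ independent uniform variables on $(0,1)$. This density is continuous and the sum is uniform modulo one, so its integer translates add to one. This proves (D.2).

Consequently, (D.1) converges pointwise to

$$\phi_\Sigma(s)\cdot\frac{\det(x_1,\dots,x_p)^2\prod_jf(0\mid x_j)}{p!\,\det\Sigma_2}\cdot\frac{e^{-\Lambda}}{m!}\prod_if(0\mid x_i').$$

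The limit is a probability density. By Scheffé's lemma, the union of the events has probability tending to one, and the record converges in total variation. The limit has three independent components: a $N(0,\Sigma)$ vector, a sample from (2.3), and $\Pi_1$ restricted to $|t|\le R|x|$.

**Step II. A growth bound.** Define $H_N(v)=N^2\{\mathcal L(\hat\theta+v/N)-\mathcal L(\hat\theta)\}\ge0$, and let $t_i$ now denote the scaled residuals at $\hat\theta$. Then

$$H_N(v)+H_N(-v)=\sum_{i=1}^N(|x_i^\top v|-|t_i|)_+.\tag{D.3}$$

By Step I, $H_N=O_p(1)$ uniformly on each fixed ball.

For any $a_N\to\infty$ with $a_N=o(N)$, apply (B.1) with step $a_N/N$. It gives

$$\sup_{a_N\le|v|\le r_0N}H_N(v)/|v|^3=O_p(1/a_N).$$

Since $a_N$ may diverge arbitrarily slowly, a diagonal argument shows that

$$\lim_{a\to\infty}\limsup_NP\Big\{\sup_{a\le|v|\le r_0N}H_N(v)/|v|^3>1\Big\}=0.$$

Combine this with the bound on fixed balls, convexity and $H_N(0)=0$. We obtain $H_N(v)\le O_p(1)(|v|+|v|^3)$ uniformly for $|v|\le r_0N$.

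**Step III. The limit.** Put $c_N=N\sigma$ and $f_N(u)=c_Nh_N(u)=H_N(c_Nu)/c_N$. By Step II, Lemma 2 applies to $f_N$. Since $\kappa$ is even, the Gaussian expectation in that lemma involves only the even part of $f_N$. By (D.3) and Step I, this part converges in distribution, locally uniformly, to

$$\frac12\sum_{j=1}^p|\xi_j^\top u|+\frac12\sum_{(x,t)\in\Pi_c}(|x^\top u|-|t|)_+.$$

The second term has mean $cQ(u)$, so the truncation in Lemma 2 can be removed in the limit. For a unit vector $v$,

$$E(|v^\top z|\,zz^\top)=\sqrt{2/\pi}\,(I_p+vv^\top).$$

This gives the first sum in (2.4). Joint convergence and independence follow from Step I.

The matrix $\Gamma_0$ is positive definite, so $\hat\Sigma\to_p0$ when $c=0$. If $c>0$, then $\operatorname{tr}\Gamma_c$ has unbounded support, because it dominates a nontrivial Poisson sum of positive terms. Consistency of $\hat\Sigma$ and Proposition 1 would bound $\|\hat\Sigma_2\|$ by a constant with probability tending to one. Hence $\hat\Sigma$ is inconsistent. ∎

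### Appendix E. Proof of Proposition 2

For $j\ge2$, choose $N_j$ with $\sqrt{N_j}\sigma_{N_j}\le j^{-3}$, such that the intervals $I_j=[j^{-1}N_j^{-1/2},\,jN_j^{-1/2}]$ are disjoint and decrease to zero. Put $d_j=j^{-2}N_j^{-1/2}$. Let

$$w(\theta)=j^{-1}\operatorname{dist}(\theta,d_j\mathbb Z)\quad\text{for }|\theta|\in I_j,$$

and let $w=0$ elsewhere. This function is Lipschitz, and its Lipschitz constant on $[-\rho,\rho]$ tends to zero with $\rho$.

Take $U,V$ independent and uniform on $[-1,1]$, and set $\ell(X,\theta)=(\theta-V)^2/2+Uw(\theta)$. Then $F$ is bounded, $L(\theta)=\theta^2/2$ and $\Sigma_1=1/3$. Up to a constant,

$$\mathcal L(\theta)=(\theta-\bar V)^2/2+\bar Uw(\theta).$$

The one-sided optimality conditions give $\hat\theta=\bar V+o_p(N^{-1/2})$, which proves asymptotic normality.

Along $N_j$, with probability tending to one, $|\hat\theta|$ lies in $I_j$ at distance more than $d_j$ from its ends, and $|\bar U|/j>d_j$. Periodicity gives $|\hat\theta-\bar V|\le d_j/2$, since otherwise a shift by one period would reduce the loss. If $w$ were differentiable at $\hat\theta$, we would instead have $|\hat\theta-\bar V|=|\bar U|/j$. Thus $\hat\theta$ is a corner of $w$.

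On one side of this corner, the directional derivative of $\mathcal L$ is at least $|\bar U|/j$. The next corner is at distance $d_j/2\ge\sigma$. On that side, therefore,

$$h_N(u)\ge j^2\sqrt N|\bar U|\,|u|\quad\text{for }|u|\le1.$$

Since $h_N\ge0$ and $\kappa\ge0$, we obtain $\hat\Sigma_2\to_p\infty$. Bounded $F$ and (C3) give $\hat\Sigma_1=O_p(1)$, so $\hat\Sigma\to_p0$. ∎
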